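# A Sharp Memory Threshold for the Variable Length Markov Chain Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly the memory of a categorical time series may decay before the variable length Markov chain (VLMC) bootstrap of Bühlmann and Wyner (1999) breaks down. Let $\gamma_k$ bound the effect on the transition probabilities of observations more than $k$ steps back. Suppose that the transition probabilities are bounded away from zero and that the strong mixing coefficients satisfy $\sum j\alpha(j)<\infty$. If $\gamma_k=o(k^{-1/2})$, the bootstrap is consistent for smooth functions of means, with no restriction on the number or separation of the contexts.

This rate cannot be improved. For every nonincreasing $\gamma_k$ which is not $o(k^{-1/2})$, we construct a process on ten letters which obeys this bound and is strongly mixing at any prescribed subexponential rate, but for which the bootstrap of a sample mean is inconsistent. The summands are independent fair coin tosses, and the fitted transition probabilities are uniformly consistent. If the process may change with the sample size, failure at the rate $O(k^{-1/2})$ occurs for uniformly geometrically $\phi$-mixing Markov chains. The examples use the rule of the original algorithm by which a pruned context inherits the estimate of its nearest retained ancestor.

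**AMS subject classifications.** Primary 62G09; secondary 62M05, 60G10.

**Key words and phrases.** Bootstrap, categorical time series, chain of infinite order, context algorithm, continuity rate, mixing.

## 1 Introduction

The VLMC bootstrap fits a context tree to a categorical time series by the algorithm of Rissanen (1983) and then simulates from the fitted chain. Bühlmann and Wyner (1999) proposed it as a general alternative to the blockwise bootstrap of Künsch (1989). They justified it for sequences of VLMC's whose contexts are frequent and well separated, so that the true tree is recovered exactly. This leaves two problems.

*Problem 1:* A process with infinite memory has no finite tree to recover. It can have contexts near the limit of detection at every sample size. Does the bootstrap survive the resulting selection errors?

*Problem 2:* The blockwise bootstrap requires only mixing and moment conditions. Are these enough for the VLMC bootstrap? If not, what else is needed?

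We answer both in terms of the continuity rate $\gamma_k$, for strongly mixing processes with transition probabilities bounded away from zero. The bootstrap is consistent when $\gamma_k=o(k^{-1/2})$ (Theorem 4.1). On an alphabet of ten letters, no weaker bound on the continuity rate suffices (Theorem 4.3). For processes which change with the sample size, uniform geometric $\phi$-mixing does not help (Theorem 4.2). In these examples the bootstrap variance can be too small, and it can be too large by an arbitrary factor if the constant in $O(k^{-1/2})$ is large.

The failure is caused by pruning. The fitted tree has a depth $k$ of order $\log n$. Suppose that the contexts at this depth carry effects of size $k^{-1/2}$, with a few large positive effects cancelling many small negative ones. The algorithm keeps the large effects and discards the small ones. The fitted chain is left with a drift of order $k^{-1/2}$. Over $k$ steps this drift is as large as the random fluctuations, so it changes the asymptotic variance.

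The closest earlier work is Bühlmann (2002), who treats the scheme as a sieve bootstrap. He gives a class of processes, larger than the VLMC's, on which its variance estimate converges faster than that of the blockwise bootstrap. Ferrari and Wyner (2003) estimate general stationary laws with an adapted context algorithm. Collet, Duarte and Galves (2005) justify a different Markov bootstrap when $\gamma_k$ decays exponentially. Belloni and Oliveira (2017) obtain uniform rates for the transition probabilities of another tree estimator when $\gamma_k$ decays polynomially. We know of no earlier validity result for the VLMC bootstrap with non-summable $\gamma_k$, and of no matching lower bound. For the autoregressive sieve, the range of validity was studied by Kreiss, Paparoditis and Politis (2011).

The condition $\gamma_k=o(k^{-1/2})$ is known in ergodic theory. Johansson, Öberg and Pollicott (2012) showed that it gives a unique stationary law, and Lemma 5.2 uses their block coupling. Uniqueness can fail when $\sum\gamma_k^{2+\epsilon}<\infty$ (Berger, Hoffman and Sidoravicius, 2018). Our examples do have unique stationary laws, so their failure has a different cause.

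Section 2 introduces notation, and section 3 treats the fitted chain. Section 4 contains the bootstrap results and the construction. Proofs are collected in section 5.

## 2 Chains with infinite memory

Let $\mathcal X$ be an alphabet with $d\ge2$ letters. Words and pasts are written with the most recent letter first, so the past of time $t$ is $Z_t=(X_{t-1},X_{t-2},\ldots)$. For a past $z=(z_1,z_2,\ldots)$ put $z_i^j=(z_i,\ldots,z_j)$. Thus $xw$ extends the word $w$ by a newer letter, and $wu$ by an older one.

The set of pasts beginning with $w$ is $[w]$. For a stationary law $P$ we write $P(w)=P(Z_t\in[w])$. The block of letters at times $s,\ldots,t$ is $X_s^t$. The $L_1$-norm on $\mathbb R^{\mathcal X}$ is $\|\cdot\|$, and $D(\cdot\|\cdot)$ is the Kullback-Leibler distance.

**Definition 2.1.** *A kernel $g$ assigns a probability vector $g(\cdot|z)$ to every past $z$. A stationary law has kernel $g$ if $g(\cdot|Z_t)$ is the conditional law of $X_t$ given $Z_t$. Put*
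$$\operatorname{osc}(w)=\sup_{z,z'\in[w]}\|g(\cdot|z)-g(\cdot|z')\|,\qquad \operatorname{var}_k(g)=\max_{|w|=k}\operatorname{osc}(w).$$
*The kernel has order at most $k$ if $\operatorname{var}_k(g)=0$.*

We write $\|g-h\|_\infty=\sup_z\|g(\cdot|z)-h(\cdot|z)\|$. The law of $X_1,X_2,\ldots$ generated by $g$ from the past $Z_1=z$ is $\mathbb P_z^g$.

The mixing coefficients $\alpha(j)$ and $\phi(j)$ are the suprema of $|P(A\cap B)-P(A)P(B)|$ and of $|P(B|A)-P(B)|$, respectively, over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge j)$.

As in Bühlmann and Wyner (1999), the data $X_1,\ldots,X_n$ come from a stationary law $P_n$ which may depend on $n$. Its kernel is $g_n$. A fixed process is the special case $P_n\equiv P$.

## 3 Context algorithm and the fitted chain

### 3.1 Context algorithm

Let $N(w)$ count the times $t$ with $|w|<t\le n$ and $Z_t\in[w]$. Let $\hat p_w$ be the empirical law of $X_t$ over these times. Occurrences without a successor are not counted, so $\hat p_w$ is a probability vector. The algorithm can be described as follows.

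**Step 1** Call $wu$ *significant* if $N(wu)\ge2$ and
$$\Delta(wu)=N(wu)D(\hat p_{wu}\|\hat p_w)\ge K_n .$$

**Step 2** Let $\hat\tau$ consist of the empty word and all initial segments of significant words. This is the tree which remains when insignificant terminal nodes are pruned repeatedly.

**Step 3** Let $\hat c(z)$ be the longest initial segment of $z$ in $\hat\tau$, and put $\hat g(\cdot|z)=\hat p_{\hat c(z)}$. Let $\hat P_n$ be a stationary law with kernel $\hat g$.

We assume throughout that, for large $n$,
$$(2d+4)\log n\le K_n\le n^{1/2}.\tag{3.1}$$
This includes the original choice $K_n\sim C\log n$ with $C>2d+4$.

### 3.2 Consistency without recovery of the tree

We use the following assumptions.

**(C1)** $g_n(x|z)\ge\eta>0$ for all $n,x,z$.

**(C2)** $\operatorname{var}_k(g_n)\le\gamma_k$ for all $n$ and $k\geq 1$, where $(\gamma_k)$ is nonincreasing.

**Theorem 3.1.** *Assume (C1) and (C2) with $\gamma_k=o(k^{-1/2})$. There are integers $k_n\asymp\log n$ and numbers $\rho_n\to0$ such that the following hold on events of probability tending to one.*

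*(i) The kernel $\hat g$ is positive and has order at most $k_n$, and $k_n^{1/2}\|\hat g-g_n\|_\infty\le\rho_n$.*

*(ii) The mixing coefficients of $\hat P_n$ satisfy $\phi(2jk_n+1)\le\rho_n^j$ for all $j\ge1$.*

*(iii) For each fixed $M$, the density of $\hat P_n$ with respect to $P_n$ on $Mk_n$ consecutive letters is $1+o(1)$ in $L_2(P_n)$.*

**Remark 3.1.** No mixing condition is assumed here. The events do not depend on $K_n$, so Theorems 3.1 and 4.1 also hold for any data-driven cut-off in the range (3.1).

## 4 The VLMC bootstrap

### 4.1 Consistency below the threshold

The bootstrap sample $X_1^*,\ldots,X_n^*$ is drawn from $\hat P_n$. Fix $f:\mathcal X^m\to\mathbb R^v$ and consider
$$T_n=G\Big((n-m+1)^{-1}\sum_{t=1}^{n-m+1}f(X_t^{t+m-1})\Big).$$
Put $\theta_n=\mathbb Ef(X_1^m)$, and let $T_n^*,\theta_n^*$ be the bootstrap analogues. We assume that $G$ is continuously differentiable near the closure of $\{\theta_n\}$, and that

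**(C3)** the strong mixing coefficients of $P_n$ satisfy $\sum_j j\sup_n\alpha_n(j)<\infty$.

**Theorem 4.1.** *Assume (C1)-(C3) with $\gamma_k=o(k^{-1/2})$. Then the Prohorov distance between the bootstrap law of $n^{1/2}(T_n^*-G(\theta_n^*))$ and the law of $n^{1/2}(T_n-G(\theta_n))$ tends to zero in probability.*

**Remark 4.1.** Bühlmann and Wyner require contexts of probability greater than $n^{-1/2}$, well separated from their parents. Theorem 4.1 needs neither condition. It does not contain their result, however, since they allow small transition probabilities and impose no continuity rate.

### 4.2 Inconsistency at the threshold

From now on $\mathcal X=\{-1,1\}\times\mathbb Z_5$. We write $x=(y(x),v(x))$ and $X_t=(Y_t,V_t)$. In the examples, the $Y_t$ are independent fair signs, and the statistic is their mean $\bar Y_n$. Thus $n\operatorname{Var}(\bar Y_n)=1$, and both Efron's and the blockwise bootstrap are consistent.

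Put $\hat\sigma_n^2=n\operatorname{Var}^*(\bar Y_n^*)$. We say that the VLMC bootstrap *inflates the variance by $\epsilon$* along a sequence of sample sizes if, along this sequence,

- the Prohorov distance between the bootstrap law of $n^{1/2}(\bar Y_n^*-\mathbb E^*\bar Y_n^*)$ and $\mathcal N(0,\hat\sigma_n^2)$ tends to zero in probability, and
- $\mathbb P[\hat\sigma_n^2\ge1+\epsilon]\to1$.

It *deflates the variance by $\epsilon$* if the same holds with $\hat\sigma_n^2\le1-\epsilon$. In that case bootstrap confidence intervals undercover.

**Theorem 4.2.** *Let $\epsilon>0$, and let $(K_n)$ be a deterministic sequence satisfying (3.1). There are stationary Markov chains $P_n$ of order $O(\log n)$ with the following properties.*

*(i) The transition probabilities tend to $1/10$ uniformly, and $\operatorname{var}_k(g_n)\le15\epsilon k^{-1/2}$.*

*(ii) $\sup_n\phi_n(j)\le Ce^{-cj}$ for some $C,c>0$, and the $Y_t$ are independent fair signs.*

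*(iii) The VLMC bootstrap inflates the variance by $\epsilon$ as $n\to\infty$.*

**Theorem 4.3.** *Let $\epsilon>0$, and let $(\gamma_k)$ be nonincreasing with $\limsup k^{1/2}\gamma_k>50\epsilon$. Let $\bar\alpha(j)>0$ satisfy $j^{-1}\log\bar\alpha(j)\to0$. There is a stationary law $P$ with kernel $g$ which has the following properties.*

*(i) $g\ge1/11$, $\operatorname{var}_k(g)\le\gamma_k$, and $P$ is the only stationary law with kernel $g$.*

*(ii) $\alpha(j)\le\bar\alpha(j)$ for all $j\ge1$, and the $Y_t$ are independent fair signs.*

*(iii) Under (3.1), $\|\hat g-g\|_\infty\to0$ and $\hat P_n(w)\to P(w)$ in probability, for every word $w$.*

*(iv) For every deterministic $(K_n)$ satisfying (3.1) and $\liminf K_{n+1}/K_n\ge1$, the VLMC bootstrap inflates the variance by $\epsilon$ along a subsequence.*

*If $\epsilon$ is below an absolute constant, this theorem and Theorem 4.2 also hold with "deflates" in place of "inflates".*

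Taking $\bar\alpha(j)=\exp(-j^{1/2})$ and $\epsilon$ small gives the exact threshold.

**Corollary 4.1.** *Let $d=10$ and $\eta\le1/11$, and let $(K_n)$ be as in Theorem 4.3 (iv). The VLMC bootstrap is consistent for all smooth functions of means, under every fixed law satisfying (C1)-(C3), if and only if $\gamma_k=o(k^{-1/2})$.*

**Remark 4.2.** The examples depend on Step 3, which is the estimate specified by Bühlmann and Wyner. A pruned context uses $\hat p_w$, although the data behind $\hat p_w$ include the retained children of $w$. That backing off in this way distorts marginal probabilities is familiar in language modelling (Kneser and Ney, 1995). We do not determine the threshold for variants which estimate the pruned children separately. We also leave open whether a *fixed* geometrically $\phi$-mixing process can fail at the rate $k^{-1/2}$.

### 4.3 Construction

We use kernels of the form
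$$g_a(x|z)=\{1+y(x)a(z)\}/10 .$$
Call $a$ *balanced* if its average over $v(z_1)$ is zero when $y(z_1),z_2,z_3,\ldots$ are held fixed. Under $g_a$, the variable $V_t$ is uniform and independent of $(Y_t,Z_t)$. Hence for balanced $a$ we have $\mathbb E[Y_{t+1}|Y_t,Z_t]=0$, and the $Y_t$ are independent fair signs.

Fix $\epsilon>0$ and $0<\nu\le1/100$. A *base* is a stationary chain $\mu$ whose kernel $g_0=g_{a_0}$ has order at most $r$, for some $r\geq1$, with $a_0$ balanced and $|a_0|\le\nu^2$. Put $q_w(u)=\mu(wu)/\mu(w)$. Call $w$ *regular* if $|10q_w(u)-1|\le\nu$ for all $u$.

Let $b>0$ be small, and let $k$ be an odd integer nearest to $\frac23\log_{10}(1/b)$. Define
$$\kappa=\kappa(z)=\min\{j\ge2:\mu(z_2^j)\le b\}.$$
Then $k+2\le\kappa\le2k-2$ for small $b$. We call $W=z_2^\kappa$ the *key* of $z$, and $z_1^{\kappa+1}$ its *state*. The key is *active* if $z_2^{\kappa-1}$ and $z_2^\kappa$ are regular and $\mu(xz_2^{\kappa-1})\le b$ for every letter $x$.

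Let $\xi$ be a map from keys to $\mathbb Z_5$. Put $\psi(0)=4$, and $\psi=-1$ elsewhere on $\mathbb Z_5$. Let
$$s(z)=\pm\operatorname{sign}\{y(z_1)+\cdots+y(z_k)\},$$
with the upper sign for inflation and the lower sign for deflation. Finally, set
$$a(z)=a_0(z)+1_{[W\text{ active}]}\,\frac{\epsilon\, s(z)}{k^{1/2}}\;\frac{\psi\{v(z_1)+v(z_{\kappa+1})+\xi(W)\}}{10\,q_W(z_{\kappa+1})}.\tag{4.1}$$
The function $a$ is balanced and depends only on the state, and $|a-a_0|\le5\epsilon k^{-1/2}$. For small $b$, the kernel $g=g_a$ takes values in $[1/11,1/9]$. Its stationary law is the *perturbation* of $\mu$.

Three familiar devices are combined here. The depth $\kappa$ makes keys about equally likely, as in the parsing of Tunstall (1967). The majority rule $s$ appears in the chains of Bramson and Kalikow (1993). A random $\xi$ hides the dependence, as in the randomness extractors of Chor and Goldreich (1988).

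## 5 Proofs

Constants $c,C>0$ may change from line to line. For a kernel $h$, let $\Phi_h(j)$ be the largest total variation distance between the laws of $(X_t)_{t>j}$ under $\mathbb P_z^h$ and $\mathbb P_{z'}^h$. If $h$ has order at most $k$, this distance is attained on $X_{j+1}^{j+k}$, and
$$\phi(j+1)\le\Phi_h(j),\qquad\Phi_h(i+k+j)\le\Phi_h(i)\Phi_h(j).\tag{5.1}$$

Suppose that $g\ge\eta$ and $\delta=\|h-g\|_\infty\le\eta/2$. For every real $p$, Taylor's formula gives $\sum_xg\,(h/g)^p=1+O(\delta^2)$. Therefore
$$\mathbb E_z^g\prod_{t\in I}\Big(\frac{h(X_t|Z_t)}{g(X_t|Z_t)}\Big)^p\le\exp(C_pT\delta^2)\tag{5.2}$$
for every predictable set $I\subset\{1,\ldots,T\}$.

We also use the inequality $|\operatorname{Cov}(U,U')|\le2\phi(j)^{1/2}\|U\|_2\|U'\|_2$ for variables separated by $j$ time steps; see Doukhan (1994).

### 5.1 Proofs of Theorems 3.1 and 4.1

The first lemma shows that significant words are frequent enough to be estimated accurately. It extends the overestimation arguments of Weinberger, Rissanen and Feder (1995) and Bühlmann and Wyner (1999); see also Garivier and Leonardi (2011).

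**Lemma 5.1.** *Let the data have kernel $g\ge\eta$, and put $\ell=\lfloor\log n/(8\log(1/\eta))\rfloor$. With probability tending to one, uniformly in the law, the following hold for all cut-offs in (3.1). The constants depend only on $d$ and $\eta$.*

*(i) Every significant $wu$ satisfies $|wu|\le C\log n$ and $N(wu)\operatorname{osc}(w)^2\ge c\log n$.*

*(ii) If $|\hat c(z)|\le j\le\ell$, then $\|\hat g(\cdot|z)-\hat p_{z_1^j}\|\le n^{-1/9}$.*

*(iii) $\|\hat g-g\|_\infty\le C\operatorname{var}_\ell(g)+n^{-1/10}$.*

**Proof.** Given $w$ and $u$, let $I_1$ be the set of times counted by $N(wu)$. Let $I_2$ be the set of the other times counted by $N(w)$. Over $I_i$, let $\hat p_i$ be the empirical law of $X_t$ and $\bar g_i$ the average of $g(\cdot|Z_t)$. We claim that, with probability $1-O(1/n)$,
$$\sum_{i=1}^2|I_i|\,D(\hat p_i\|\bar g_i)\le(2d+3)\log n\quad\text{for all }w,u.\tag{5.3}$$

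Let $\mathcal R=\{1/n,2/n,\ldots,\lceil n/\eta\rceil/n\}^{\mathcal X}$. Fix $j<t_0\le n$, a letter $u$, and $r_1,r_2\in\mathcal R$. Let $w$ be the first $j$ letters of $Z_{t_0}$. The product
$$\prod_{i=1}^2\ \prod_{t\in I_i,\,t\ge t_0}\frac{r_i(X_t)}{\sum_xg(x|Z_t)r_i(x)}$$
is the final value of a martingale with mean one. There are $O(n^{2d+2})$ such products. With probability $1-O(1/n)$, all of them are at most $n^{2d+3}/e$.

For a given $w$, take $t_0$ to be the first time counted by $N(w)$. Obtain $r_i$ by rounding $\hat p_i/\bar g_i$ up to $\mathcal R$. The logarithms of the numerators sum to at least the left side of (5.3). By Jensen's inequality, those of the denominators sum to at most $(|I_1|+|I_2|)/n\le1$. This proves (5.3).

If $I_2$ is empty, then $\Delta(wu)=0$. Otherwise, since $\hat p_w$ minimizes $\sum_i|I_i|D(\hat p_i\|\cdot)$,
$$\Delta(wu)\le|I_1|D(\hat p_1\|\bar g_2)+|I_2|D(\hat p_2\|\bar g_2).$$
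For every $\lambda>0$, Pinsker's inequality gives
$$\begin{aligned}D(\hat p_1\|\bar g_2)&=D(\hat p_1\|\bar g_1)+D(\bar g_1\|\bar g_2)+\sum_x(\hat p_1-\bar g_1)\log(\bar g_1/\bar g_2)\\&\le(1+\lambda)D(\hat p_1\|\bar g_1)+C_\lambda\operatorname{osc}(w)^2 .\end{aligned}$$
For small $\lambda$, (5.3) yields $\Delta(wu)\le(2d+3.5)\log n+CN(wu)\operatorname{osc}(w)^2$. This proves the second assertion of (i). The first holds because some word of length $j$ is repeated with probability at most $n^2(1-\eta)^j$.

Cut the sample into blocks of length $\ell$. Each block equals a given word with conditional probability at least $n^{-1/8}$, and there are at most $n^{1/8}$ such words. By the binomial Chernoff bound, with probability tending to one, $N(w)\ge n^{3/4}$ for all $|w|\le\ell$.

The initial segments of $z$ longer than $\hat c(z)$ are not significant. By Pinsker's inequality, each step from $\hat c(z)$ to $z_1^j$ changes $\hat p$ by at most $(2K_n/n^{3/4})^{1/2}\le2n^{-1/8}$. Summing gives (ii).

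By (5.3), convexity and Pinsker's inequality, for $z\in[w]$,
$$\|\hat p_w-g(\cdot|z)\|\le\operatorname{var}_{|w|}(g)+C\{\log n/N(w)\}^{1/2}.$$
If $|\hat c(z)|\le\ell$, apply this with $w=z_1^\ell$ and use (ii). Otherwise $\hat c(z)$ is an initial segment of a significant word of length greater than $\ell$. Then (i) gives $N(\hat c(z))\operatorname{var}_\ell(g)^2\ge c\log n$, and we take $w=\hat c(z)$. Both cases give (iii). $\square$

**Lemma 5.2.** *Let $\gamma_k=o(k^{-1/2})$. The total variation distance between the laws of $X_{k+1}^{2k}$ under $\mathbb P_z^g$ and $\mathbb P_{z'}^g$ tends to zero as $k\to\infty$. The convergence is uniform in $z,z'$ and in kernels satisfying (C1) and (C2).*

**Proof.** We couple in rounds. A round couples consecutive blocks of lengths $1,2,4,\ldots$, each maximally given the history. It ends with the first block on which the coupling fails.

When the block of length $2^i$ is reached, the last $2^i-1$ letters agree. Put $\gamma_0=2$. By the chain rule and Pinsker's inequality, the failure probability is at most
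$$\delta_i=\min\{1-\eta^{2^i},\,(2^i\gamma_{2^i-1}^2/\eta)^{1/2}\}.$$
Declare additional failures at random, so that it equals $\delta_i$. The lengths $L_1,L_2,\ldots$ of the rounds are then i.i.d., possibly infinite, with tail
$$\bar F(t)=\prod_{i:\,2^{i+1}-1\le t}(1-\delta_i).$$
Since $\delta_i<1$ and $\delta_i\to0$, this tail is positive and slowly varying.

Let $R$ be the number of rounds which start by time $k$. Wald's identity gives $\mathbb ER\cdot\mathbb E(L_1\wedge k)\ge k$. If one of these rounds is longer than $4k$, the chains agree at times $k+1,\ldots,2k$. At most one of them can be that long. The event therefore has probability
$$\mathbb ER\cdot\bar F(4k)\ge\frac{k\bar F(4k)}{\int_0^k\bar F(t)\,dt},$$
which tends to one by Karamata's theorem. $\square$

**Proof of Theorem 3.1.** Work on the event of Lemma 5.1, with $k=k_n=\lceil C\log n\rceil$. Then $\hat g$ has order at most $k$, and $\delta=k^{1/2}\|\hat g-g_n\|_\infty\to0$. This gives (i).

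By (5.2), the laws $\mathbb P_z^{\hat g}$ and $\mathbb P_z^{g_n}$ differ by $O(\delta)$ in total variation on $2k$ letters. Lemma 5.2 gives $\rho:=\Phi_{\hat g}(k)\to0$. By (5.1), $\Phi_{\hat g}(2jk)\le\rho^j$, which is (ii).

For (iii), run $P_n$ up to time $-2jk$ and use $\hat g$ afterwards. Let $D_j$ be the density of the resulting law of $X_1^{Mk}$ with respect to $P_n$. It converges to the density $D_\infty$ of $\hat P_n$ as $j\to\infty$. By (5.1), (5.2) and conditional Jensen,
$$\|D_{j+1}-D_j\|_1\le2\rho^j,\qquad\|D_j\|_4\le e^{C(j+M)\delta^2},\qquad\|D_1-1\|_2\to0.$$
Hölder's inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ now gives
$$\|D_\infty-1\|_2\le o(1)+C\sum_{j\ge1}\rho^{j/3}e^{C(j+M)\delta^2}\to0.\qquad\square$$

For real $f$, write $S_t=\sum_{i=1}^tf(X_i^{i+m-1})$. Let $\sigma^2(Q)=\lim_t\operatorname{Var}_Q(S_t)/t$.

**Lemma 5.3.** *Fix $f$, $B<\infty$ and $\rho<1$. Let $Q$ be stationary with a kernel $h$ of order at most $k$, where $k\ge m$. Suppose that $\Phi_h(k)\le\rho$ and $\operatorname{Var}_Q(S_k)\le Bk$. Then $\sigma^2(Q)\le C_\rho B$, and for all integers $M\geq1$,*
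$$|\sigma^2(Q)-\operatorname{Var}_Q(S_{Mk})/(Mk)|\le C_\rho B/M.$$
*If $k=O(\log n)$, then, uniformly in $Q$, $\operatorname{Var}_Q(S_n)/n-\sigma^2(Q)\to0$, and the Prohorov distance between the law of $n^{-1/2}(S_n-\mathbb ES_n)$ and $\mathcal N(0,\sigma^2(Q))$ tends to zero.*

**Proof.** Split the sum into blocks of $k$ terms. By (5.1) and the covariance inequality, the covariances of the block sums are bounded by $Bk$ times a geometrically decaying sequence which depends only on $\rho$. This gives the variance statements.

For the normal approximation, form alternating groups of $\lfloor n^{1/4}\rfloor$ and $\lfloor n^{1/8}\rfloor$ blocks. The short groups and the remainder contribute variance $o(n)$. By (5.1), the long groups are within total variation distance $o(1)$ of independent copies. Each is bounded by $o(n^{1/2})$, so Lindeberg's theorem applies. $\square$

**Proof of Theorem 4.1.** By (C3), we may pass to a subsequence along which $\theta_n$ and the long-run covariance matrix of $f$ converge. Theorem 3.1 (iii) gives $\theta_n^*-\theta_n\to0$. By the Cramér-Wold device and the delta method, it suffices to treat the mean of a real $f$, with $\sigma^2(P_n)\to\sigma^2$.

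For bounded variables, (C3) implies $\mathbb E(S_t-\mathbb ES_t)^4\le Ct^2$ (Yokoyama, 1980). It also implies $\operatorname{Var}(S_t)/t-\sigma^2(P_n)\to0$ as $t\to\infty$. Both statements are uniform in $n$. Bernstein's blocking, with lengths $n^{3/4}$ and $n^{1/2}$, and Lyapunov's theorem give $n^{-1/2}(S_n-\mathbb ES_n)\Rightarrow\mathcal N(0,\sigma^2)$.

Now work on the events of Theorem 3.1. Its part (iii), the fourth moment bound and the Cauchy-Schwarz inequality give, for each fixed $M$,
$$\operatorname{Var}^*(S_{Mk_n}^*)=\operatorname{Var}(S_{Mk_n})+o(k_n)=Mk_n\sigma^2+o(k_n).$$
Apply Lemma 5.3 and let $M\to\infty$. We obtain $\sigma^2(\hat P_n)\to\sigma^2$ and the same normal limit for the bootstrap. $\square$

### 5.2 Properties of the construction

In Lemmas 5.4 and 5.5, the base $\mu$ is fixed, $b\to0$, and $P$ is the perturbation. We use two standard facts about a positive Markov chain of order at most $r$. Their constants depend on $\mu$.

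- The probabilities $q_w(u)$ lie in $[c,1-c]$. For $|w|\ge r$, they depend on $w$ only through its oldest $r$ letters.
- Under $\mathbb P_z^{g_0}$, the density of $(X_t)_{t>j}$ with respect to $\mu$ lies in $[c,C]$ and equals $1+O(e^{-cj})$.

**Lemma 5.4.** *(i) The state has the same law under $P$ and $\mu$. In particular, $P$ and $\mu$ agree on words of length at most $k$.*

*(ii) $P(xz_1^j)/P(z_1^j)=g_0(x|z)$ for $r\le j\le\kappa(z)$.*

*(iii) For large $B$, there is a $b$ with $B\le\log(1/b)\le2B$ for which $\mu(W\text{ inactive})\le C\nu$. Here $C$ is absolute. If $a_0=0$, all keys are active for every $b$.*

We call a value $b$ *good* if it satisfies the bound in (iii).

**Proof.** Since $q_{z_1^\kappa}=q_W$ and $\psi$ sums to zero,
$$\mathbb E_\mu[a-a_0\mid z_1^\kappa]=0.\tag{5.4}$$

Let $xw$ be a state, with $|w|=j$. For $z\in[w]$ we have $\mu(z_2^{j-2})\ge\mu(z_1^{j-2})>b$, and hence $\kappa(z)\ge j-1$. So the next state is determined by the present state and the new letter, and the states form a Markov chain.

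If $\kappa(z)=j-1$, the key is inactive, because $\mu(z_1z_2^{\kappa-1})>b$. Otherwise $\kappa\ge j$ throughout $[w]$, and (5.4) applies. In both cases,
$$\int_{[w]}g(x|z)\,d\mu=\int_{[w]}g_0(x|z)\,d\mu=\mu(xw).$$
Thus the $\mu$-law of the state is invariant. The invariant law is unique since $g>0$. This proves (i), and (ii) follows from (i) and (5.4).

For (iii), note that the conditional entropy of one letter given $j$ adjacent letters is the same in both time directions. Since $D(g_0(\cdot|z)\|\text{uniform})\le\nu^4$, this gives $\mathbb E_\mu D(q_{z_2^j}\|\text{uniform})\le\nu^4$. By Pinsker's and Markov's inequalities, $z_2^j$ is irregular with probability at most $200\nu^2$.

For fixed $z$, the values of $\log b$ with $\kappa(z)=j$ form an interval of length $L_j=-\log q_{z_2^{j-1}}(z_j)$. The moment $\mathbb E_\mu L_j^2$ is bounded by an absolute constant. If $z_2^{j-1}$ and $z_2^j$ are regular, the key is inactive only when
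$$(1-\nu)/10\le b/\mu(z_2^{j-1})\le(1+\nu^2)/10.$$
These values of $\log b$ form an interval of length at most $3\nu$. By Cauchy-Schwarz, the expected length of the inactive part is at most $C\nu$ for each $j$. Only $O(B)$ indices $j$ occur, so averaging over $\log(1/b)\in[B,2B]$ proves the bound. The last assertion is immediate from the definition. $\square$

**Lemma 5.5.** *Let the values $\xi(W)$ be independent and uniform on $\mathbb Z_5$. There are $C,c>0$, depending only on $\mu$, $\nu$ and $\epsilon$, such that the following hold as $b\to0$.*

*(i) With probability tending to one, $\phi_P(j)\le Ce^{-cj}$ for all $j$.*

*(ii) For each fixed $j\geq1$, $\alpha_P(j)\le\alpha_\mu(j)+o(1)$ in probability.*

**Proof.** Let $W_t$ be the key of $Z_t$. Put
$$\lambda_t=g(X_t|Z_t)/g_0(X_t|Z_t),\qquad\Lambda_I=\prod_{t\in I}\lambda_t,\qquad\underline t=t-\kappa(Z_t)-1.$$
The factor $\lambda_t=1+O(k^{-1/2})$ involves only the times $\underline t,\ldots,t$. The key occupies the times $\underline t+1,\ldots,t-2$. By (5.2), every moment of $\Lambda_I$ under $g_0$ is bounded, uniformly in $\xi$, for predictable $I\subset[1,3k]$.

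We use two observations.

*Averaging.* Given the path, $\lambda_t$ depends on $\xi$ only through $\xi(W_t)$, and its average over $\xi(W_t)$ is one. Consider a product of $\Lambda_I-1$ with other factors, possibly from other paths. Its average over $\xi$ vanishes if the keys $W_t$, $t\in I$, are distinct and occur in none of the other factors.

*Collisions.* Suppose that paths are assembled from independent pieces generated by $g_0$. Each random letter then has conditional probability at most $1/9$, given all letters at earlier times. If the keys at times $t'<t$ agree, each letter of the later key copies an earlier letter. This has probability at most $9^{-i}$ when the later key contains $i$ random letters among its first $k$.

*Proof of (i).* Fix a past $z$ and $1\le m\le k/4$. Put $T=4m+2k$, $U=X_1^{4m}$ and $F=X_{4m+1}^T$. Let $\mathcal W$ be the set of keys which can occur at times $1,\ldots,m$, so that $|\mathcal W|\le10^m$. Partition $[1,T]$ into
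$$I_0=\{t\le2m:W_t\in\mathcal W\},\qquad I_2=\{t:\underline t>3m\},$$
and the remainder $I_1$. Note that $I_1\subset(m,T]$.

Let $\tilde{\mathbb P}_z=\Lambda_{I_0}\Lambda_{I_2}\mathbb P_z^{g_0}$. The factor $\Lambda_{I_0}$ involves only times up to $2m$, and $\Lambda_{I_2}$ involves only times after $3m$. By mixing of the base, the laws of $F$ under $\tilde{\mathbb P}_z$ and $\tilde{\mathbb P}_{z'}$ differ by $O(e^{-cm})$.

It remains to bound the $L_1$-distance $H_z$ between the laws of $F$ under $\mathbb P_z^g$ and $\tilde{\mathbb P}_z$. Put $\Xi=\Lambda_{I_0}\Lambda_{I_2}(\Lambda_{I_1}-1)$. With expectations under $\mathbb P_z^{g_0}$,
$$H_z^2=(\mathbb E|\mathbb E[\Xi|F]|)^2\le\mathbb E[\Xi\,\Xi'].$$
Here $\Xi'$ is evaluated on $(U',F)$, where $U'$ is a conditionally independent copy of $U$ given $F$. The law of $(U,U',F)$ is at most $C$ times a law under which the three pieces are independent and generated by $g_0$.

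Freeze $\xi$ on $\mathcal W$ and average over its other values. The average of $\Xi\Xi'$ vanishes unless, for some $t\in I_1$ on the first path, one of three events occurs.

1. $W_t\in\mathcal W$. Then $t>2m$, so the probability is at most $C\,10^m\sum_{2m<t\le T}9^{-\min(t-2,k)}$.
2. $W_t$ equals a key at a different time, on either path. The probability is at most $C\sum_{m<t\le T}t\,9^{-\min(t-2,k)}$.
3. $W_t$ equals the key at time $t$ on the second path. Since $t>m$ and $\underline t\le3m$, this key covers $[1,m-1]$ or $[3m+1,4m]$. So $U$ and $U'$ agree on one of these intervals, which has probability at most $C9^{-m}$.

All three bounds are $O(e^{-cm})$. By Cauchy-Schwarz and the moment bounds, the conditional mean of $H_z$ over $\xi$ is at most $Ce^{-cm}$.

To make this uniform in $z$, we use the inequality of McDiarmid (1989). It states that a function of independent variables with bounded differences $c_W$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum c_W^2)$.

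Put $\pi_t(W)=\mathbb P_z^{g_0}(W_t=W)$. A key $W\notin\mathcal W$ can occur only after time $m$. Coupling step by step shows that changing $\xi(W)$ changes $H_z$ by at most
$$c_W=Ck^{-1/2}\sum_{m<t\le T}(1+Ck^{-1/2})^t\,\pi_t(W).$$
We have $\sum_W\pi_t(W)^2\le\max_W\pi_t(W)\le9^{-\min(t-2,k)}$. Minkowski's inequality gives $\sum_Wc_W^2\le Ck^{-1}4^{-m}$. Hence, for every $A>0$,
$$H_z\le Ce^{-cm}+A2^{-m}$$
except with probability $\exp(-cA^2k)$.

Only $10^{2k}$ pasts and $k/4$ values of $m$ need to be considered. For large fixed $A$, we obtain $\Phi_g(4m)\le Ce^{-cm}$ for all $m\le k/4$, with probability tending to one. By (5.1), $\Phi_g(k+3ki)\le\Phi_g(k)^{i+1}$. This extends the geometric bound to all lags.

*Proof of (ii).* Put $T=j+2k$. By the Markov property, it suffices to bound $\operatorname{Cov}_P(f,f')$, where $f$ is a function of the state of $Z_1$, $f'$ is a function of $X_j^T$, and both take values in $[0,1]$. Lemma 5.4 (i) gives $\mathbb E_P[ff']=\mathbb E_\mu[ff'\Lambda_{[1,T]}]$.

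Let $h=\lfloor k^{1/4}\rfloor$, and define subsets of $[1,T]$ by
$$J_1=\{t>h:\underline t<-h\},\qquad J_2=\{t:\underline t\ge j\}.$$
At most $C$ times $t$ share one value of $\underline t$. Indeed, the $\mu$-probability of the key lies in $[cb,b]$, and it shrinks by a factor of at least 9 with each newer letter. So only $O(h)$ times lie outside $J_1\cup J_2$, and their factors multiply to $1+o(1)$.

Write $U=Z_1$ and $F=X_1^T$. Their joint $\mu$-law has a density $\omega\in[c,C]$ with respect to the product of the marginals. Regard $\Gamma(U,F)=\omega\,(\Lambda_{J_1}-1)$ as the kernel of an operator between the two marginal $L_2$ spaces. Its norm satisfies
$$\|\Gamma\|^4\le\operatorname{tr}(\Gamma\Gamma^*)^2=\mathbb E\prod_{i,i'=1}^2\Gamma(U_i,F_{i'}),$$
where $U_1,U_2,F_1,F_2$ are independent.

The average of this product over $\xi$ vanishes unless a key $W_t$, $t\in J_1$, of the path $(U_1,F_1)$ recurs. Recurrence at a different time has probability $O(k^29^{-k})$. Such a key covers $[-h,h-1]$, so recurrence at the same time on another path has probability $O(9^{-h})$. Thus $\|\Gamma\|\to0$ in probability. Since $f'\Lambda_{J_2}$ is a function of $F$ which is bounded in $L_2$,
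$$\mathbb E_P[ff']=\mathbb E_\mu[ff'\Lambda_{J_2}]+o(1)$$
in probability, uniformly in $f$ and $f'$.

The product $\Lambda_{J_2}$ involves only times from $j$ on. It is the final value of a mean one martingale which starts after time $j+k$. Hence $f''=\mathbb E_\mu[f'\Lambda_{J_2}\mid X_t,\,t\le j+r]$ is a function of $X_j^{j+r}$ with values in $[0,1]$. Apply the last display to $f$ and to the constant 1, and use $\mathbb E_Pf=\mathbb E_\mu f$. This gives
$$|\operatorname{Cov}_P(f,f')|\le|\operatorname{Cov}_\mu(f,f'')|+o(1)\le\alpha_\mu(j)+o(1).\qquad\square$$

### 5.3 The bootstrap variance

Put $\beta=4\epsilon/5$, and from now on let $S_t=Y_1+\cdots+Y_t$. Let $R_k$ be the stationary chain on $\{-1,1\}$ with
$$\mathbb E[Y_{t+1}\mid Y_t,Y_{t-1},\ldots]=\pm\beta k^{-1/2}\operatorname{sign}(Y_t+\cdots+Y_{t-k+1}),$$
with the same sign as in $s$. By symmetry, it has mean zero.

**Lemma 5.6.** *With the upper sign, $\liminf_k\sigma^2(R_k)\ge1+1.2\epsilon$. With the lower sign and $\epsilon$ small, $\limsup_k\sigma^2(R_k)\le1-1.2\epsilon$.*

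**Proof.** Note that $2\beta(2/\pi)^{1/2}>1.27\epsilon$ and $\mathbb E[Y_{k+1}S_k]=\pm\beta k^{-1/2}\mathbb E|S_k|$.

With the upper sign, the chain started from a fixed past is an increasing function of independent uniform variables. It is therefore associated, meaning that increasing functions of it are nonnegatively correlated (Esary, Proschan and Walkup, 1967). So is its weak limit $R_k$. Hence $\sigma^2(R_k)\ge1+2\beta k^{-1/2}\mathbb E|S_k|$.

For convex $\varphi$, the difference $\varphi(S_j+1)-\varphi(S_j-1)$ is increasing in $S_j$. Association gives
$$\mathbb E\varphi(S_{j+1})\ge\tfrac12\mathbb E\{\varphi(S_j+1)+\varphi(S_j-1)\}.$$
By induction, $\mathbb E|S_k|$ is at least its value for independent signs. That value is asymptotic to $(2k/\pi)^{1/2}$, which proves the first assertion.

With the lower sign, coupling with independent signs gives $k^{-1/2}\mathbb E|S_k|\ge(2/\pi)^{1/2}-\beta-o(1)$. Also $\|S_k\|_2\le Ck^{1/2}$. By (5.2) and (5.1), $\Phi(ik)\le(C\beta)^{i+1}$ for $i\ge0$. Consider the $i$th block of length $k$ before time 1. The covariance of its sum with $Y_{k+1}$ is $-\beta k^{-1/2}$ times its covariance with $\operatorname{sign}(S_k)$. This is at most $C\beta(C\beta)^{i/2}$ in absolute value. Summing over $i\ge1$ gives
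$$\sigma^2(R_k)\le1-2\beta(2/\pi)^{1/2}+C\beta^{3/2}+o(1).\qquad\square$$

Call $(n,K)$ *matched* to $b$ if
$$24\log n\le K\le n^{1/2}\qquad\text{and}\qquad140\le\frac{nb\epsilon^2}{kK}\le180.$$
For small $b$, this implies $k\asymp\log n$. Only finitely many $n$ are matched to a given $b$.

**Lemma 5.7.** *There is a $\nu$, depending only on $\epsilon$, with the following property. Fix a base, and let $b\to0$ through good values. Let $\xi$ satisfy the bound in Lemma 5.5 (i), and let $(n,K_n)$ be matched to $b$. Then, uniformly in these choices, for data from the perturbation $P$,*
$$\mathbb P\big[\,|\hat\sigma_n^2-\sigma^2(R_k)|\le\epsilon/10\,\big]\to1.$$
*Moreover, the Prohorov distance between the bootstrap law of $n^{1/2}(\bar Y_n^*-\mathbb E^*\bar Y_n^*)$ and $\mathcal N(0,\hat\sigma_n^2)$ tends to zero in probability, with the same uniformity.*

**Proof.** *Step 1: the fitted kernel.* We have $\operatorname{osc}(w)=0$ whenever $w$ begins with a state. On the event of Lemma 5.1, no proper extension of a state is significant. Hence $\hat g$ has order at most $2k$, and a state belongs to $\hat\tau$ exactly when it is significant. Since $\operatorname{var}_\ell(g)\le10\epsilon k^{-1/2}$ for $\ell\ge r$, we also have
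$$\|\hat g-g_0\|_\infty\le C_\epsilon k^{-1/2}.\tag{5.5}$$

Given $Z_0\in[w]$, the probability of $Z_t\in[w]$ is at most $9^{-\min(t,|w|)}$. For $t\ge|w|$, it is also at most $P(w)+\phi_P(t-|w|+1)$. Hence the number of occurrences of $w$ has variance at most $CnP(w)$.

Fix $z$. By Lemma 5.4 (i), $\sum_{j\le\kappa+1}1/P(z_1^j)\le C/b$, because the terms grow geometrically. Apply Chebyshev's inequality to the counts of the words $z_1^j$ and $xz_1^j$. The squared relative errors have total expectation at most $C/(nb)=O(1/(kK_n))=o(1/k)$. With Lemma 5.4 (ii), we obtain, uniformly in $z$,
$$\begin{gathered}N(z_1^{\kappa+1})=n\mu(z_1^{\kappa+1})(1+o_P(1)),\qquad\|\hat p_{z_1^{\kappa+1}}-g(\cdot|z)\|=o_P(k^{-1/2}),\\ \max_{r\le j\le\kappa}\|\hat p_{z_1^j}-g_0(\cdot|z)\|=o_P(k^{-1/2}).\end{gathered}\tag{5.6}$$

Suppose that the key $W$ of $z$ is active. Then
$$(1-\nu)/10\le\mu(W)/b\le1,\qquad\mu(z_1^{\kappa+1})=\mu(W)(1+O(\nu))/100.$$
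Expanding the Kullback-Leibler distance to second order gives
$$\Delta(z_1^{\kappa+1})=\frac{nb\epsilon^2}{200k}\,\frac{\mu(W)}b\,\psi^2\,\{1+O(\nu)+o_P(1)\},$$
where $\psi$ is the value in (4.1) and the constant in $O(\nu)$ is absolute. Apart from the last factor, this is at most $0.9K_n$ if $\psi=-1$, and at least $1.1K_n$ if $\psi=4$. For small $\nu$, with probability tending to one, the state is therefore retained exactly when $\psi=4$.

If the state is pruned, then $\hat g(\cdot|z)=g_0(\cdot|z)+o_P(k^{-1/2})$. This follows from (5.6), together with Lemma 5.1 (ii) when $|\hat c(z)|<r$. For an inactive key, the same estimate holds whether or not the state is pruned.

Define $a^\dagger$ by (4.1) with $\max(\psi,0)$ in place of $\psi$. Put
$$e(z)=k^{1/2}\|\hat g(\cdot|z)-g_{a^\dagger}(\cdot|z)\|.$$
We have shown that $e(z)=o_P(1)$ for each $z$, with bounds uniform in $z$. By (5.5), $e\le C_\epsilon$. Fubini's theorem gives $\int e\,d\mu=o_P(1)$.

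*Step 2: mixing of the fitted chain.* In the rest of the proof, constants depend on $\epsilon$, but not on $\nu$ or the base. Let $D_z$ be the density of $X_{k+1}^{3k}$ under $\mathbb P_z^{\hat g}$ with respect to $\mu$. For small $b$, the corresponding density under $\mathbb P_z^{g_0}$ lies in $[1/2,2]$. By (5.2), (5.5) and conditional Jensen,
$$\mathbb E_\mu D_z^2+\mathbb E_\mu D_z^{-1}\le C.$$
By Cauchy-Schwarz,
$$\mathbb E_\mu\min(D_z,D_{z'})\ge1/\mathbb E_\mu(D_z^{-1}+D_{z'}^{-1})\ge c.$$
Hence $\Phi_{\hat g}(k)\le\rho$ for some $\rho=\rho(\epsilon)<1$. The same argument applies to $R_k$, with independent signs as the reference law.

The density of $\hat P_n$ on $2k$ letters is a mixture of the $D_z$, so it is bounded in $L_2(\mu)$. Consequently,
$$\hat P_n(W\text{ inactive})\le C\nu^{1/2},\qquad\int e^2\,d\hat P_n=o_P(1).\tag{5.7}$$

*Step 3: the spurious drift.* Let $A_t=\mathbb E^*[Y_{t+1}^*\mid Y_t^*,Z_t^*]$. Given $(Y_t^*,Z_t^*)$, the law of $V_t^*$ is within $Ck^{-1/2}e(Z_t^*)$ of the uniform law. Given $Z_{t+1}^*$, the mean of $Y_{t+1}^*$ is within $k^{-1/2}e(Z_{t+1}^*)$ of $a^\dagger(Z_{t+1}^*)$.

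The function $a_0$ is balanced, and $\max(\psi,0)$ has average $4/5$. So the average of $a^\dagger$ over $v(z_1)$ is
$$1_{[W\text{ active}]}\,\beta k^{-1/2}s(z)(1+O(\nu)).$$
With (5.7), this gives
$$|A_t|\le Ck^{-1/2},\qquad k\,\mathbb E^*\{A_t-\beta k^{-1/2}s(Z_{t+1}^*)\}^2\le C\nu^{1/2}+o_P(1).\tag{5.8}$$

*Step 4: comparison with $R_k$.* Under both $\hat P_n$ and $R_k$, the sum $S_t$ is a martingale with bounded increments plus a term $O(tk^{-1/2})$. Hence $\mathbb ES_{2k}^2\le Ck$ and $\mathbb ES_{Mk}^4\le C_Mk^2$ under both laws.

Compare $(Y_t^*)$ over $(2J+M)k$ steps with the chain $R_k$ started from the same past. By the chain rule and convexity, the mean Kullback-Leibler distance is at most $C(J+M)$ times the last bound in (5.8). After $2Jk$ steps, the latter chain is within $\rho^J$ of stationarity. So the stationary laws of $Y_1^{Mk}$ under $\hat P_n$ and $R_k$ are within total variation distance
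$$\delta=\rho^J+C\{(J+M)(\nu^{1/2}+o_P(1))\}^{1/2}.$$
By the fourth moment bounds, the two variances of $S_{Mk}$ differ by at most $C_Mk\delta^{1/2}$.

Apply Lemma 5.3 to both chains, with block length $2k$ and $M$ even. It gives the normal approximation and
$$|\hat\sigma_n^2-\sigma^2(R_k)|\le C/M+C_M\delta^{1/2}+o(1).$$
Choose first $M$ large, then $J$ large, and then $\nu$ small. $\square$

### 5.4 Proofs of Theorems 4.2 and 4.3

Fix $\nu$ as in Lemma 5.7, and choose the sign in $s$ according to the desired conclusion.

**Proof of Theorem 4.2.** Take the base $a_0=0$, for which every $b$ is good. Put
$$b=\frac{160K_n}{n\epsilon^2}\cdot\frac23\log_{10}(n/K_n).$$
Then $(n,K_n)$ is matched to $b$ for large $n$. Choose $\xi$ as in Lemma 5.5 (i), and let $P_n$ be the perturbation. For the finitely many remaining $n$, let $P_n$ be the base.

We have $\operatorname{var}_i(g_n)\le10\epsilon k^{-1/2}$ for $i<2k$, and $\operatorname{var}_i(g_n)=0$ otherwise. This gives (i). Assertion (ii) follows from Lemma 5.5 and balance. Assertion (iii) follows from Lemmas 5.6 and 5.7. $\square$

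**Proof of Theorem 4.3.** Let $\mu^{(0)}$ be the uniform i.i.d. law. We define $\mu^{(j)}$, with kernel $g^{(j)}$, as a perturbation of $\mu^{(j-1)}$. Its parameters $b_j$, $k_j$ and $\xi_j$ are chosen with $b_j$ good and with the following properties.

(a) $\gamma_{2k_j}\ge20\epsilon k_j^{-1/2}$ and $10\epsilon k_1^{-1/2}\le\nu^2$.

(b) For $j\geq 2$, $k_j\ge4k_{j-1}$, and $k_j$ exceeds every $n$ matched to $b_{j-1}$.

(c) $\alpha_{\mu^{(j)}}(i)\le(1-2^{-j})\bar\alpha(i)$ for all $i\ge1$.

(d) For every $(n,K)$ matched to $b_j$, the following hold with $\mu^{(j)}$-probability at least $1-1/j$. The Prohorov distance in Lemma 5.7 is at most $1/j$, and $\hat\sigma_n^2\ge1+\epsilon$ (for the lower sign, $\hat\sigma_n^2\le1-\epsilon$).

(e) Every stationary law whose kernel is within $11\epsilon k_j^{-1/2}$ of $g^{(j-1)}$ agrees with $\mu^{(j-1)}$ to within $1/j$ on words of length at most $j$.

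We check that this is possible. There are arbitrarily large $i$ with $\gamma_i\ge50\epsilon i^{-1/2}$. For each of them, Lemma 5.4 (iii) provides a good $b$ with $i/5\le k\le i/2$. Then $\gamma_{2k}\ge50\epsilon(5k)^{-1/2}\ge20\epsilon k^{-1/2}$. So (a) and (b) can be met with $b_j$ arbitrarily small. They ensure that the drifts stay below $\nu^2$, so each $\mu^{(j)}$ is again a base.

For (c), the constants in Lemma 5.5 (i) do not depend on $b_j$. Since $\bar\alpha$ is subexponential, that bound gives (c) for all $i\ge i_0$, with $i_0$ independent of $b_j$. Lemma 5.5 (ii) and the induction hypothesis handle the finitely many $i<i_0$.

Property (d) holds for small $b_j$ by Lemmas 5.6 and 5.7. Property (e) holds for small $b_j$ by compactness, since $g^{(j-1)}$ is continuous and has a unique stationary law.

By Lemma 5.4 (i), the laws $\mu^{(j)}$ converge to a stationary law $P$ which agrees with $\mu^{(j-1)}$ on words of length at most $k_j$. The kernels converge uniformly to a continuous kernel $g\geq 1/11$, with
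$$\|g-g^{(j-1)}\|_\infty\le10\epsilon k_j^{-1/2}.$$
Hence $P$ has kernel $g$, and by (e) it is the only such stationary law. Given $i$, let $j$ be the first index with $2k_j>i$. Then
$$\operatorname{var}_i(g)\le\sum_{l\ge j}10\epsilon k_l^{-1/2}\le20\epsilon k_j^{-1/2}\le\gamma_{2k_j}\le\gamma_i.$$
This proves (i). The bounds (c) and the independence of the $Y_t$ pass to the limit, which proves (ii). Assertion (iii) follows from Lemma 5.1 (iii) and (e).

For (iv), note that $n/K_n\to\infty$ and that the ratio of its consecutive terms has upper limit at most one. For large $j$, let $n_j$ be the first $n$ in the range of (3.1) with $n/K_n\ge140k_j/(b_j\epsilon^2)$. Then $(n_j,K_{n_j})$ is matched to $b_j$. By (b), a sample of size $n_j$ has exactly the same law under $P$ as under $\mu^{(j)}$. Property (d) completes the proof. $\square$
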